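# The Worst-Case Price of a Shared Q-Function in Zero-Sum Positional Differential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized Q-learning for zero-sum differential games lets both agents act greedily on one Q-function, built from one estimate of the future cost (a *critic*). Plaksin and Kalev proved that this can give near-optimal pure policies if Isaacs's condition holds and the value function is continuously differentiable. We determine what survives without smoothness, in the worst case over games with a given Hamiltonian and terminal cost.

For bounded Lipschitz dynamics and critics with a prescribed Lipschitz bound, the worst-case limiting exploitability of the best critic equals the least oscillation of Hilbert's invariant integral. This number is positive whenever the value function has a shock. We find it in closed form when the terminal cost is convex and the Hamiltonian depends only on the gradient. We also construct a game with the value function of the benchmark EscapeFromZero in which, on fine uniform partitions, every critic, however irregular, has exploitability at least $1/2-\varepsilon$. Two critics always achieve zero in the limit. The games in these lower bounds satisfy Isaacs's condition, but their dynamics are not separated.

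## 1. Introduction

Robust reinforcement learning treats a disturbance as an opponent. Plaksin and Kalev [1] proposed to study it through positional differential games, where Isaacs's condition guarantees a value in pure policies. Their algorithm IDQN learns a single Q-function, on which one agent plays minimax and the other maximin. Their Theorem 4.1(b) shows that a suitable shared Q-function makes both policies near-optimal, provided the value function $V$ is $C^1$.

Value functions usually have kinks. Still, the assumption looks removable, because the upper and lower discrete-time values converge to $V$ without it. One might expect a smoothed value, or a better learning target, to serve both agents.

We show that this is false in general, and we compute the loss. Our contributions are the following.

- **An exact worst-case bound.** Fix a Hamiltonian, a terminal cost and a sufficiently large Lipschitz bound for critics. We define a number $\mathcal D$ and show that, in every game with these data, some critic has limiting exploitability at most $\mathcal D$. In a suitable game with the same data, obtained by giving each agent one more finite choice, no such critic beats $\mathcal D-\varepsilon$ (Theorem 1).
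- **Its evaluation.** One shock of $V$ forces $\mathcal D>0$. For $H=H(s)$ and a convex terminal cost $\sigma$, the number $\mathcal D$ is the largest gap between $\sigma^*-TH$ and its closed convex envelope. For EscapeFromZero it is $1/2$ (Theorem 2).
- **Critics with no regularity.** In these last two cases the same constant is a lower bound for arbitrary critics, in a game with the same value function. Here partitions are uniform, and in the convex case exploitability is measured over a compact set of initial states (Theorem 3).

The lower bounds concern what one critic can represent, so they do not depend on how it is trained.

## 2. Related Work

The closest result is Theorem 4.1(b) of [1], which corresponds to the case $\mathcal D=0$ of our upper bound. We know of no earlier lower bound on the exploitability of all shared critics.

For nonsmooth values, near-optimal feedback is obtained by aiming along quasi-gradients or proximal gradients [2, 3]. These constructions regularize $V$ from below for one agent and from above for the other. Our results show that, for greedy play, no single function can replace the two in general.

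Barabanova and Subbotin [4] showed that continuous feedback can be strictly worse than discontinuous feedback, and EscapeFromZero [2] illustrates this. The paths in Lemma 2 and Theorem 2(c) adapt that classical idea. It does not apply directly to greedy policies, which may be discontinuous. Our main step is to build games in which one agent's kink in the critic makes the *other* agent's policy expensive.

We borrow three further ideas. Hilbert's integral comes from field theory in the calculus of variations. Letting an agent quote a gradient, at which the opponent buys displacement, comes from representation formulas for Hamiltonians [5]. The quadratic game in Appendix B implements the convolutions of Lasry and Lions [6]. Absence of shocks in our sense is the forward-and-backward property studied in [7].

Recent work establishes local classical regularity of game values [8], shows that small sampled residuals need not identify the value [9], and numerically studies sample-and-hold losses near a dispersal surface [10].

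## 3. Positional Differential Games

Consider the game
$$\dot x=f(t,x,u,v),\qquad J=\sigma(x(T))+\int_0^T f^0(t,x,u,v)\,dt,\qquad x\in\mathbb R^n.$$
The first agent chooses $u\in\mathcal U$ and minimizes $J$. The second chooses $v\in\mathcal V$ and maximizes it. Put $\chi(t,x,u,v,s)=\langle s,f\rangle+f^0$. We call the game *admissible* if:

- $\mathcal U$ and $\mathcal V$ are compact, and $\sigma$ is $L$-Lipschitz;
- $f$ and $f^0$ are uniformly continuous, bounded by some $F$, and $\lambda$-Lipschitz in $x$;
- Isaacs's condition holds: $H(t,x,s):=\min_u\max_v\chi=\max_v\min_u\chi$.

Then $H$ is $F$-Lipschitz in $s$, and $|H|\le F(1+|s|)$. Put $\Lambda_0=(1+L)e^{\lambda T}-1$, and let $\mathbb B_r$ be the closed ball of radius $r$ about $0$.

A partition $\Delta=\{0=t_0<\dots<t_{m+1}=T\}$ has steps $h_i=t_{i+1}-t_i$ and mesh $d(\Delta)$. As in [1], it defines the discrete game
$$x_{i+1}=x_i+h_if(t_i,x_i,u_i,v_i),\qquad J^\Delta=\sigma(x_{m+1})+\sum_i h_if^0(t_i,x_i,u_i,v_i).$$
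For pure policies $\pi_u(t_i,x)$ and $\pi_v(t_i,x)$ and an initial state $x$, let $V_u^{\pi_u}(x)$ be the supremum of $J^\Delta$ against $\pi_u$. Let $V_v^{\pi_v}(x)$ be the infimum against $\pi_v$. The *exploitability* of the pair is
$$E(x)=V_u^{\pi_u}(x)-V_v^{\pi_v}(x).$$

We use three known facts about admissible games.

**(K1)** The value $V$ is the unique uniformly continuous viscosity solution of $\partial_tV+H(t,x,\nabla V)=0$, $V(T,\cdot)=\sigma$. Thus, for $\psi\in C^1$, the residual
$$\mathcal R\psi=\partial_t\psi+H(t,x,\nabla\psi)$$
is $\le0$ at interior local minima of $V-\psi$ and $\ge0$ at interior local maxima. The value is Lipschitz, with constant at most $\Lambda_0$ in $x$ [2, 5].

**(K2)** As $d(\Delta)\to0$, both $\inf_{\pi_u}V_u^{\pi_u}$ and $\sup_{\pi_v}V_v^{\pi_v}$ converge to $V(0,\cdot)$ locally uniformly. The same holds from any initial time [11].

**(K3)** If $H=H(s)$ and $\sigma$ is convex, then $V(0,\cdot)=(\sigma^*-TH)^*$, where $*$ denotes the convex conjugate (Hopf's formula [12]).

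## 4. Exploitability of a Shared Q-Function

A *critic* is any sequence of functions $W_1,\dots,W_{m+1}:\mathbb R^n\to\mathbb R$. It *generates $Q$ with tolerance $\theta$* if, for all arguments,
$$\big|Q(t_i,x,u,v)-h_if^0(t_i,x,u,v)-W_{i+1}\big(x+h_if(t_i,x,u,v)\big)\big|\le\theta h_i. \tag{1}$$
A *greedy pair* of the critic is any pair of policies such that, for some such $Q$,
$$\pi_u(t_i,x)\in\operatorname*{Argmin}_u\sup_vQ(t_i,x,u,v),\qquad \pi_v(t_i,x)\in\operatorname*{Argmax}_v\inf_uQ(t_i,x,u,v).$$
We impose no Bellman equation and no terminal condition on the critic.

Fix an admissible game $G$, an initial state $x_0$, a bound $\Lambda\ge\Lambda_0$ and a tolerance $\theta\ge0$. For a game $G'$, let $e_\Delta(G')$ be the infimum of $E(x_0)$ over all greedy pairs of all $\Lambda$-Lipschitz critics.

A *field* is a bounded map $p:[0,T]\times\mathbb R^n\to\mathbb R^n$ that is piecewise continuous in time. That is, the domain splits into finitely many time strips, and on each strip $p$ extends continuously to the closure. A field is *potential* if every $p(t,\cdot)$ is a gradient. Hilbert's integral along a Lipschitz path $\gamma$ is
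$$I_p(\gamma)=\sigma(\gamma(T))+\int_0^T\ell_p\,dt,\qquad \ell_p=H(t,\gamma,p(t,\gamma))-\langle p(t,\gamma),\dot\gamma\rangle .$$
Let $\Gamma_S(x)$ be the set of $S$-Lipschitz paths with $\gamma(0)=x$. Writing $\operatorname{osc}=\sup-\inf$, define
$$\mathcal D=\sup_{S>0}\ \ \inf_{p\text{ potential},\ |p|\le\Lambda}\ \ \operatorname*{osc}_{\Gamma_S(x_0)}I_p .$$
This number depends on the game only through $H$ and $\sigma$. It is finite: if $p$ is the gradient of a mollification of $\sigma$, then $I_p$ is bounded independently of $S$.

**Theorem 1.**

a) Every admissible game $G'$ with Hamiltonian $H$ and terminal cost $\sigma$ satisfies
$$\limsup_{d(\Delta)\to0}e_\Delta(G')\le\mathcal D.$$

b) For every $\varepsilon>0$ there is such a game with
$$\liminf_{d(\Delta)\to0}e_\Delta(G')\ge\mathcal D-\varepsilon.$$
Its action sets are the products of $\mathcal U$ and $\mathcal V$ with a finite set. The game depends on $\Lambda$, $\theta$ and $\varepsilon$, but not on $\Delta$.

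Hence $\mathcal D$ is exactly the best guarantee for these critics that can be deduced from the Hamiltonian and the value function. The proof is in Appendices A and B.

Call a point of $(0,T)\times\mathbb R^n$ a *shock* if, for some $\psi\in C^1$, the difference $V-\psi$ has a local extremum there and $\mathcal R\psi\ne0$ there. For example, suppose $V$ is locally the maximum or minimum of two classical solutions. Testing with their convex combinations shows that a point where they agree is a shock, unless $H$ is affine on the segment between their gradients.

**Theorem 2.**

a) If $V\in C^1([0,T]\times\mathbb R^n)$, then $\mathcal D=0$. If $V$ has a shock, then $\mathcal D>0$.

b) Let $H=H(s)$, let $\sigma$ be convex, and put $g=\sigma^*-TH$. Then, for all $x_0$ and all $\Lambda\ge\Lambda_0$,
$$\mathcal D=\sup_{q\in\operatorname{dom}\sigma^*}\big(g(q)-g^{**}(q)\big).$$
In particular, $\mathcal D=0$ if and only if $g$ is convex.

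c) For EscapeFromZero, that is,
$$\dot x=u+(2-t)v,\quad u,v\in\mathbb B_1\subset\mathbb R^2,\quad T=2,\quad J=-|x(2)|,\quad x_0=0,$$
we have $\mathcal D=1/2$.

The proof is in Appendix C. In cases (b) and (c), even discontinuous critics cannot improve the worst case.

**Theorem 3.** Let $G$ be as in Theorem 2(b) or 2(c), and let $\varepsilon>0$. There are an admissible game $G'$ and a compact set $X$, with $X=\{0\}$ in case (c), that have the following properties.

a) $G'$ has the same terminal cost and value function as $G$, and its Hamiltonian equals $H$ for $|s|\le\Lambda$.

b) On every sufficiently fine uniform partition, every greedy pair of **every** critic has $\sup_XE\ge\mathcal D-\varepsilon$.

c) On every sufficiently fine partition, some greedy pair has $\sup_XE\le\mathcal D+\varepsilon$.

The proof is in Appendix D. EscapeFromZero has $V(0,0)=-1/2$ [1, 2], so the loss in that case is the entire distance the first agent should be able to escape.

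**Remark.** The kink of $\sigma$ is not the cause. Changing $\sigma$ uniformly by at most $\delta$ leaves the set of greedy pairs unchanged and changes $E$ by at most $2\delta$. So the lower bounds persist, up to $2\delta$, for a mollified terminal cost.

## 5. Two-Agent Deep Q-Networks

The exact solution of the IDQN equations in [1] is generated, with $\theta=0$, by the critic
$$W_{m+1}=\sigma,\qquad W_i=\tfrac12\big(\min_u\max_vQ(t_i,\cdot,u,v)+\max_v\min_uQ(t_i,\cdot,u,v)\big).$$
Since $1+\operatorname{Lip}W_i\le(1+\lambda h_i)(1+\operatorname{Lip}W_{i+1})$, this critic is $\Lambda_0$-Lipschitz. The construction for Theorem 1(b) preserves $\lambda$, so its lower bound applies to IDQN. It also applies to the minimax and maximin targets.

By contrast, the baseline MADQN of [1] keeps one Q-function for each agent. Its exact solution attains the two optimal guaranteed results. By (K2), its exploitability tends to zero in every admissible game.

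The particular target of IDQN already fails in a very small game with separated dynamics.

**Example.** Let
$$\dot x=u+v,\quad u\in\{-1,0,1\},\quad v\in\{-2,0,2\},\quad J=|x(1)|-\tfrac38\int_0^1|v|\,dt.$$
By (K3), $V(0,0)=1/4$. Take a uniform step $h$. We claim that, with $k$ steps remaining, the IDQN critic at $x=hy$, $y\in\mathbb Z$, equals $h(k/4+w_k(y))$. Here $w_k(y)=|y|$ for $y\ne0$, and $w_k(0)=\omega_k\in[0,3/4]$ with $\omega_0=0$.

For the induction step, consider the matrix $w_k(y+u+v)-\frac38|v|$. For $y\ge1$ it has the saddle point $(-1,2)$, with value $y+1/4$, and $y\le-1$ is symmetric. At $y=0$ its minimax is $5/4$. The column $v=0$ has minimum $\omega_k$, and the other two columns have minimum $1/4$. Hence
$$\omega_{k+1}=\tfrac38+\tfrac12\max\{\omega_k,\tfrac14\}\in[\tfrac12,\tfrac34].$$
At the origin, the greedy second agent therefore plays $v=0$ at every step but the last. Against $u\equiv0$ it receives $5h/4$, although the value is $1/4$.

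## 6. Limitations

Our lower bounds are worst-case statements over games with given $H$ or $V$. They do not say that every game with a shock, or the original EscapeFromZero, lacks a good critic. The constructed games have large speeds and non-separated dynamics, and those of Theorem 3 have infinite action sets. We leave open whether a separated game can defeat every critic.

The results concern pure greedy policies and Q-functions satisfying (1). They do not cover mixed policies, or decomposed Q-functions that fit their targets less accurately than (1) requires.

## Appendix A. Two Lemmas and the Upper Bound

**Lemma 1.** Let $G'$ be an admissible game with terminal cost $\sigma$, speed at most $S$, and Hamiltonian equal to $H$ for $|s|\le\Lambda$. Let $p$ be a potential field with $|p|\le\Lambda$. Choose the critic with $\nabla W_{i+1}=p(t_i,\cdot)$, and let it generate $Q$ with tolerance $0$. Then greedy policies exist, and
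$$V_u^{\pi_u}(x)\le\sup_{\Gamma_S(x)}I_p+o(1),\qquad V_v^{\pi_v}(x)\ge\inf_{\Gamma_S(x)}I_p-o(1)$$
as $d(\Delta)\to0$, locally uniformly in $x$.

*Proof.* In this proof $f,f^0,\chi$ refer to $G'$. Greedy policies exist by continuity and compactness. Uniformly on bounded sets of states,
$$Q(t_i,x,u,v)=W_{i+1}(x)+h_i\big(\chi(t_i,x,u,v,p(t_i,x))+o(1)\big).$$
So a greedy $u$ satisfies, for every $v$,
$$f^0\le H(t_i,x,p(t_i,x))-\langle p(t_i,x),f\rangle+o(1).$$
Sum along a play, and let $\gamma$ be its polygonal trajectory, which is $S$-Lipschitz. Only a bounded number of steps meet a discontinuity time of $p$. Uniform continuity on the other steps gives $J^\Delta\le I_p(\gamma)+o(1)$. The second inequality is symmetric. ∎

Subtracting the two inequalities and optimizing over $p$ proves Theorem 1(a).

**Lemma 2.** Let $p$ be any field, $\psi\in C^1$, $0\le t'<t''\le T$, $z\in\mathbb R^n$ and $\delta>0$. There is an $F$-Lipschitz path on $[t',t'']$ with $\gamma(t'')=z$ and
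$$\int_{t'}^{t''}\ell_p\,dt\le\psi(t',\gamma(t'))-\psi(t'',z)+\int_{t'}^{t''}\mathcal R\psi(t,\gamma)\,dt+\delta .$$

*Proof.* Put $\xi=p-\nabla\psi$ and take $\mu>0$. By Peano's theorem, applied strip by strip, the equation $\dot\gamma=F\xi/(|\xi|+\mu)$ has a solution backward from $z$. Along it,
$$\ell_p-\big(H(t,\gamma,\nabla\psi)-\langle\nabla\psi,\dot\gamma\rangle\big)\le F|\xi|-\frac{F|\xi|^2}{|\xi|+\mu}\le F\mu .$$
The expression in parentheses equals $\mathcal R\psi-\frac d{dt}\psi(t,\gamma)$. Integrate, and take $\mu$ small. ∎

We will also use the symmetry that exchanges the agents. It changes the signs of $J$, $V$, $W$, $p$ and $I_p$, and replaces $H(t,x,s)$ by $-H(t,x,-s)$. It preserves $E$ and $\mathcal D$.

## Appendix B. Proof of Theorem 1(b)

We add to $G$ a second game whose Hamiltonian is zero. It offers each agent an expensive action $*$ that is never needed. The greedy agents both avoid $*$ only where the critic is almost affine.

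**The game.** Choose $S$ so that $\operatorname{osc}_{\Gamma_S(x_0)}I_p\ge\mathcal D-\varepsilon/2$ for every potential field with $|p|\le\Lambda$. Put $R=S+F+1$. We will choose $B>F$ large, and then $K\ge(R+1)^2$ large.

Let $\mathcal A$ be a finite $K^{-2}$-dense subset of $\mathbb B_{\Lambda+2}$ containing $0$. The new actions are $(u,a)$ and $(v,b)$, with $a,b\in\mathcal A\cup\{*\}$. Add the following terms to $f$ and $f^0$.

| Extra actions | Added velocity | Added running cost |
|---|---|---|
| $a,b\in\mathcal A$ | $K(b-a)$ | $\frac K2(\lvert a\rvert^2-\lvert b\rvert^2)$ |
| $a=*,\ b\in\mathcal A$ | $Rb$ | $B$ |
| $a\in\mathcal A,\ b=*$ | $-Ra$ | $-B$ |
| $a=b=*$ | $0$ | $0$ |

Given $s$, let $c\in\mathcal A$ be nearest to $s$. Since $0\in\mathcal A$, we have $\langle s,c\rangle\ge0$. The term added to $\chi$ equals $\frac K2(|a-s|^2-|b-s|^2)$ for $a,b\in\mathcal A$. It equals $B+R\langle s,c\rangle>0$ at $(*,c)$, and the negative of this at $(c,*)$. So $(c,c)$ is a saddle point with value $0$. The new game is therefore admissible and has Hamiltonian $H$.

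Fix a greedy pair of a $\Lambda$-Lipschitz critic. We may assume $E(x_0)\le\mathcal D$. Below, $C$ denotes constants that may depend on $G,\Lambda,\theta,S,B$, but not on $K$, the partition, the critic or the paths.

**Step 1: avoiding $*$ forces the critic to be flat.** Fix a step $i$ and a state $x$. Put $h=h_i$ and
$$w(y)=\big(W_{i+1}(x+hy)-W_{i+1}(x)\big)/h. \tag{2}$$
Suppose $\pi_u(t_i,x)=(u,a)$ with $a\neq*$. In the row $(u,*)$, velocities and costs are bounded independently of $K$. Its entries of $Q$ are thus at most $W_{i+1}(x)+Ch$. The same bound then holds in the greedy row. By (1) and the Lipschitz property of $w$,
$$\tfrac K2(|a|^2-|b|^2)+w(K(b-a))\le C\qquad(b\in\mathcal A).$$
The left side is $K(2\Lambda+2)$-Lipschitz in $b\in\mathbb B_{\Lambda+2}$, so the inequality extends to that ball. Substituting $b=a+y/K$ gives
$$w(y)\le\langle a,y\rangle+\frac{|y|^2}{2K}+C\qquad\text{whenever }|a+y/K|\le\Lambda+2.$$
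If $|a|>\Lambda+1$, the choice $y=-\sqrt K\,a/|a|$ contradicts $w(y)\ge-\Lambda|y|$ for large $K$. Therefore
$$|a|\le\Lambda+1,\qquad w(y)\le\langle a,y\rangle+C\quad(|y|\le\sqrt K). \tag{3}$$
Symmetrically, if $\pi_v(t_i,x)=(v,b)$ with $b\ne*$, then
$$|b|\le\Lambda+1,\qquad w(y)\ge\langle b,y\rangle-C\quad(|y|\le\sqrt K). \tag{4}$$

For $t\in[t_i,t_{i+1})$, let $p(t,\cdot)$ be the gradient of a standard mollification of $W_{i+1}$ at radius $\sqrt K h_i$. This is a potential field with $|p|\le\Lambda$. On step $i$ its Lipschitz constant in $x$ is at most $C/(\sqrt Kh_i)$.

Suppose now that (3) and (4) hold at two states, each within $h$ of a point $z$. Recentring both inequalities at $z$ changes $C$ by at most $2\Lambda$. Comparing them gives $|a-b|\le C/\sqrt K$, and then $|w(y)-\langle a,y\rangle|\le C$ for $|y|\le\sqrt K$. Differentiating the mollifier and using the Lipschitz bound on $p$, we obtain
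$$|p(t_i,z')-a|+|p(t_i,z')-b|\le C/\sqrt K\qquad(|z'-z|\le Sh). \tag{5}$$

**Step 2: each opponent can follow any path.** Fix $\gamma\in\Gamma_S(x_0)$, and put $z_i=\gamma(t_i)$ and $c_i=(z_{i+1}-z_i)/h_i$. We construct a play $x_i^+$ against $\pi_u$. Let
$$e_i=x_i^+-z_i,\qquad k_i=-e_i/\max\{|e_i|,h_i\},\qquad (u,a)=\pi_u(t_i,x_i^+).$$
If $a\ne*$, choose $v$ with $\chi(t_i,x_i^+,u,v,a)\ge H(t_i,x_i^+,a)$, where $\chi$ refers to $G$. Otherwise choose any $v$.

Next choose $b\in\mathcal A$ so that the total velocity $d_i$ satisfies $|d_i-c_i-k_i|\le1/K$. To see that this is possible, note that $y=c_i+k_i-f$ has $|y|\le R$. If $a=*$, approximate $y/R$ by $b$. Otherwise approximate $a+y/K$, which lies in $\mathbb B_{\Lambda+2}$ by (3).

Then $|e_{i+1}|\le|e_i|-h_i|k_i|+h_i/K$ and $e_0=0$. Hence
$$\max_i|e_i|\le\frac TK,\qquad \sum_ih_i|k_i|\le\frac TK,\qquad \sum_ih_i|d_i-c_i|\le\frac{2T}K. \tag{6}$$
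In particular, the steps with $|e_i|>h_i$ have total length at most $T/K$.

If $a=*$, the running cost is at least $B-F$. Otherwise it equals
$$f^0-\langle a,d_i-f\rangle-\frac{|d_i-f|^2}{2K}\ \ge\ H(t_i,x_i^+,a)-\langle a,d_i\rangle-\frac{(R+1)^2}{2K}. \tag{7}$$

Construct a play $x_i^-$ against $\pi_v$ symmetrically. It also satisfies (6). Its running cost is at most $F-B$ when $b=*$. Otherwise it is at most $H(t_i,x_i^-,b)-\langle b,d_i\rangle+(R+1)^2/(2K)$, where $d_i$ is now the velocity of this play. Let $J^+$ and $J^-$ be the two payoffs.

**Step 3: the action $*$ is rare.** Put $C_0=F(\Lambda+2)+(\Lambda+1)(S+2)+1$. This constant is independent of $B$ and $K$. It bounds the absolute values of $\ell_p$, of the right side of (7), and of its counterpart in the second play.

Let $\tau$ be the total length of the steps at which $*$ is used, added over both plays. Then
$$\mathcal D\ge E(x_0)\ge J^+-J^-\ge(B-F)\tau-2C_0T-2LT,$$
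and so
$$\tau\le\tau_B:=\frac{\mathcal D+2C_0T+2LT}{B-F}.$$

**Step 4: comparison with Hilbert's integral.** Call a step *good* if neither play uses $*$ and $|x_i^\pm-z_i|\le h_i$. The remaining steps have total length at most $\tau_B+2T/K$.

On the good steps, (5), (6) and the uniform continuity of $H$ let us replace the right side of (7) by the mean of $\ell_p$ over the step. The total error is $o(1)$. Here $o(1)$ tends to zero as $K\to\infty$ and $d(\Delta)\to0$ with $B$ fixed, uniformly in the critic, the greedy pair and $\gamma$.

On every other step, the running cost of the first play is at least $-C_0\ge\ell_p-2C_0$. The terminal cost differs from $\sigma(\gamma(T))$ by at most $LT/K$. Treating the second play in the same way, we get
$$J^+\ge I_p(\gamma)-\rho,\qquad J^-\le I_p(\gamma)+\rho,\qquad \rho=2C_0\tau_B+o(1).$$
Consequently, for every $\gamma\in\Gamma_S(x_0)$,
$$V_v^{\pi_v}(x_0)-\rho\le I_p(\gamma)\le V_u^{\pi_u}(x_0)+\rho .$$
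The field $p$ does not depend on $\gamma$, so $\mathcal D-\varepsilon/2\le E(x_0)+2\rho$. Choose $B$, then $K$, then the mesh, so that $\rho\le\varepsilon/4$. ∎

## Appendix C. Proof of Theorem 2

Let $p$ be a potential field with $|p|\le\Lambda$, and let $S\ge F$. Let $P(t,x)$ and $M(t,x)$ be the supremum and infimum of $\sigma(\gamma(T))+\int_t^T\ell_p$ over $S$-Lipschitz paths starting at $(t,x)$. Lemma 1, applied to $G$ from time $t$, and (K2) give
$$M\le V\le P. \tag{8}$$

Take $0<t'<t''\le T$ and $z\in\mathbb R^n$, and suppose $St'\ge|z-x_0|+FT$. Let $\gamma$ be the path from Lemma 2, and put $y=\gamma(t')$. An $S$-Lipschitz path joins $(0,x_0)$ to $(t',y)$. Comparing its continuations gives $\operatorname{osc}I_p\ge P(t',y)-M(t',y)$. By (8),
$$P(t',y)\ge V(t',y),\qquad M(t',y)\le\int_{t'}^{t''}\ell_p\,dt+V(t'',z).$$
Therefore
$$\operatorname*{osc}_{\Gamma_S(x_0)}I_p\ge(V-\psi)(t',y)-(V-\psi)(t'',z)-\int_{t'}^{t''}\mathcal R\psi(t,\gamma)\,dt-\delta. \tag{9}$$

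**a)** If $V\in C^1$, then $I_{\nabla V}\equiv V(0,x_0)$, so $\mathcal D=0$.

Let $(t'',z)$ be a shock. By symmetry we may assume that it is a local minimum of $V-\psi$. By (K1), $\mathcal R\psi\le-c<0$ near it. Choose $t'>0$ so close to $t''$ that this bound and the minimum property hold on the cone $|x-z|\le F(t''-t)$, $t'\le t\le t''$. Then (9) gives $\mathcal D\ge c(t''-t')>0$.

**b)** Put $Z=\operatorname{dom}\sigma^*\subset\mathbb B_L$ and $N=\sup_Z(g-g^{**})$. Since $H$ is bounded on $Z$, the function $g^{**}$ has domain $Z$ and differs from $\sigma^*$ there by a bounded function.

*Lower bound.* Fix $q\in Z$ and put $\psi(t,x)=\langle q,x\rangle+(T-t)H(q)$, so that $\mathcal R\psi=0$. Take $t''=T$, and choose $z$ with
$$(V-\psi)(T,z)=\sigma(z)-\langle q,z\rangle\le-\sigma^*(q)+\delta. \tag{10}$$
By (K3), for all $y$,
$$V(0,y)=g^*(y)\ge\langle q,y\rangle-g^{**}(q). \tag{11}$$
Since $V-\psi$ is Lipschitz in time, $(V-\psi)(t',\cdot)\ge-g^{**}(q)-TH(q)-\delta$ for small $t'>0$. Now (9) gives $\mathcal D\ge g(q)-g^{**}(q)-3\delta$. Hence $\mathcal D\ge N$.

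*Upper bound.* For $\mu>0$, define
$$\phi(t,x)=\max_{q\in Z}\Big\{\langle q,x\rangle-\tfrac tT\sigma^*(q)-\big(1-\tfrac tT\big)g^{**}(q)-\mu|q|^2\Big\}.$$
The objective, extended by $-\infty$ outside $Z$, is upper semicontinuous and strongly concave in $q$. It is Lipschitz in $(t,x)$, uniformly over $q\in Z$. So its unique maximizer $p(t,x)$ is continuous, equals $\nabla\phi(t,x)$, and satisfies $|p|\le L\le\Lambda$.

Along any Lipschitz path, the function $\phi(t,\gamma(t))$ is Lipschitz. At each time it is touched from below by the objective with $q$ frozen at the maximizer. Hence, almost everywhere,
$$\frac d{dt}\phi(t,\gamma)=\langle p,\dot\gamma\rangle-\frac{\sigma^*(p)-g^{**}(p)}T=-\ell_p-\frac{(g-g^{**})(p)}T .$$
It follows that
$$I_p(\gamma)=\phi(0,\gamma(0))+\big(\sigma-\phi(T,\cdot)\big)(\gamma(T))-\frac1T\int_0^T(g-g^{**})(p)\,dt .$$
We have $0\le\sigma-\phi(T,\cdot)\le\mu L^2$ and $0\le g-g^{**}\le N$. So $\operatorname{osc}I_p\le N+\mu L^2$, for every initial state and every speed bound. Let $\mu\to0$. The last assertion of (b) follows because $g$ is lower semicontinuous.

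**c)** Here $H=(1-t)|s|$.

*Upper bound.* Put $r(t)=(t-1)^2/2$ and
$$\phi(t,x)=-\sqrt{(|x|-r(t))_+^2+\mu^2}.$$
This function is $C^1$, and it satisfies $|\nabla\phi|\le1$ and $\mathcal R\phi=0$. Also $-1/2\le\sigma-\phi(2,\cdot)\le\mu$. Thus $\operatorname{osc}I_{\nabla\phi}\le1/2+\mu$.

*Lower bound.* Let $p$ be any field. On $[1,2]$, solve
$$\dot\gamma=-(t-1)\frac{p}{|p|+\mu}$$
backward from $\gamma(2)=0$. Then $\ell_p\ge-\mu$ and $|\gamma(1)|\le1/2$. On $[0,1]$, put $\dot\gamma=2(1-t)\gamma(1)$. Then $\gamma(0)=0$, and $\ell_p\ge0$ because $|\dot\gamma|\le1-t$. Letting $\mu\to0$, we obtain
$$\sup_{\Gamma_1(0)}I_p\ge0\qquad\text{for every field }p. \tag{12}$$
For potential $p$ with $|p|\le\Lambda$ and large $S$, (8) gives $\inf_{\Gamma_S(0)}I_p\le V(0,0)=-1/2$. Hence $\mathcal D\ge1/2$. ∎

## Appendix D. Proof of Theorem 3

We first prove a statement about every admissible game.

**Lemma 3.** Let $A,\delta>0$, and let $S\ge1$ be an integer. There is an admissible game $G'$ satisfying Theorem 3(a) with the following property. On every sufficiently fine uniform partition, each greedy pair of each critic admits a field $p$ such that, for all $x$,
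$$V_u^{\pi_u}(x)\le\sigma(x)+A\quad\Longrightarrow\quad V_v^{\pi_v}(x)\le\inf_{\Gamma_S(x)}I_p+\delta .$$

*Proof.* **The game.** Put $C_0=F(1+\Lambda)+\Lambda S$ and $B_1=\Lambda S+8C_0$. We will choose $B_2\ge B_1$ large, and then $K\ge4S+2F+2$ large.

The first agent plays a triple $(u,a,\alpha)\in\mathcal U\times\mathbb B_\Lambda\times\mathbb B_K$, or *stops*. The second plays a pair $(v,b)\in\mathcal V\times\mathbb B_\Lambda$, or a *push* $\beta\in\mathbb B_K$.

| Actions | Velocity | Running cost |
|---|---|---|
| $(u,a,\alpha)$ against $(v,b)$ | $f+\alpha$ | $f^0-\langle b,\alpha\rangle$ |
| $(u,a,\alpha)$ against $\beta$ | $\beta$ | $-B_1-\langle a,\beta\rangle$ |
| stop against anything | $0$ | $B_2$ |

Given $s$, put $d=(|s|-\Lambda)_+$. The expression defining the Hamiltonian is $\chi+\langle s-b,\alpha\rangle$ in the first line and $-B_1+\langle s-a,\beta\rangle$ in the second. These have saddle points, with values $H-Kd$ and $Kd-B_1$. They involve different components of the first agent's action, so that agent can play optimally in both at once. Thus Isaacs's condition holds, with Hamiltonian
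$$\min\big\{B_2,\ \max\{H-Kd,\ Kd-B_1\}\big\}.$$
This equals $H$ for $|s|\le\Lambda$. Since $V$ is $\Lambda$-Lipschitz in $x$, it is a viscosity solution of the new equation. By (K1), it is the value of $G'$.

Let $h$ be the step. As before, $C$ denotes constants independent of $K$, $h$, the critic and the paths.

**Step 1: the field.** Call $x$ *regular* at step $i$ if $\pi_u$ does not stop and $\pi_v$ does not push at $(t_i,x)$. Let $a$ and $b=b_i(x)$ be the corresponding components of the greedy actions, and define $w$ by (2).

Compare the greedy row with the stop row, and evaluate the greedy row against pushes. This gives $w(y)\le\langle a,y\rangle+C$ for $|y|\le K$. Next compare the greedy column with the push $\beta=0$, and vary $\alpha$. This gives $w(y)\ge\langle b,y\rangle-C$ for $|y|\le K-F$. Together they yield $|a-b|\le C/K$ and
$$|w(y)-\langle b_i(x),y\rangle|\le C\qquad(|y|\le K-F).$$
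No regularity of the critic has been used.

Let $x,x'$ be regular, with $|x-x'|\le(K-F)h/2$. Their affine approximations of $W_{i+1}$ differ by at most $Ch$ on a common ball of radius $(K-F)h/2$. Hence $|b_i(x)-b_i(x')|\le C/K$.

Take a locally finite continuous partition of unity $\{\zeta_j\}$ whose supports have diameter at most $h$. If some regular point is within $Sh$ of the support of $\zeta_j$, let $b^j$ be the value of $b_i$ at one such point. Otherwise put $b^j=0$. On step $i$, define $p=\sum_j\zeta_jb^j$. Then $|p|\le\Lambda$. Since $2S+1\le(K-F)/2$, we also have
$$|p(t_i,y)-b_i(z)|\le C/K\qquad(z\text{ regular},\ |y-z|\le Sh). \tag{13}$$

**Step 2: stops are rare along every path.** Suppose $V_u^{\pi_u}(x)\le\sigma(x)+A$, and fix $\gamma\in\Gamma_S(x)$. Define $z_i$ and $c_i$ as in Appendix B. In each play below, $e_i$ denotes the current state minus $z_i$.

Against $\pi_u$, always push with $\beta=c_i-e_i/\max\{|e_i|,h\}$. Let $\tau_2$ be the total length of the steps at which $\pi_u$ stops in this play. The speed is at most $S+1$, and $L\le\Lambda$, so
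$$\sigma(x)+A\ge J^\Delta\ge\sigma(x)+B_2\tau_2-\big(B_1+2\Lambda(S+1)\big)T. \tag{14}$$
A stop increases $\lceil|e_i|/h\rceil$ by at most $S$. Every other step decreases it by one, unless it is already zero. Thus the steps that are stops or have $e_i\ne0$ have total length at most $(S+1)\tau_2$. They include every step at which $\pi_u(t_i,z_i)$ is a stop.

**Step 3: exploiting $\pi_v$.** We construct a play $x_i^-$ against $\pi_v$.

If $\pi_v$ pushes with $\beta$, choose $a$ with $\langle a,\beta\rangle=\Lambda|\beta|$. The running cost is $-B_1-\Lambda|\beta|$, and $|e_{i+1}|\le|e_i|+(|\beta|+S)h$.

If $\pi_v$ plays $(v,b)$, choose $u$ with $\chi(t_i,x_i^-,u,v,b)\le H(t_i,x_i^-,b)$. Choose $\alpha$ to make the velocity equal to $c_i+k_i$, where
$$k_i=-e_i/\max\{h,\ 2|e_i|/K\}.$$
This is allowed, since $S+F+K/2\le K$. The running cost is at most $H(t_i,x_i^-,b)-\langle b,c_i\rangle+\Lambda|k_i|$, and $|e_{i+1}|=|e_i|-h|k_i|$.

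Let $\tau_1$ be the total length of the pushes in this play. The terminal cost is at most
$$\sigma(\gamma(T))+\Lambda\sum_i(|e_{i+1}|-|e_i|).$$
Adding the running costs cancels the terms in $|\beta|$ and $|k_i|$, and leaves
$$J^\Delta\le\sigma(\gamma(T))-(B_1-\Lambda S)\tau_1+\sum_{\text{no push}}h\big(H(t_i,x_i^-,b)-\langle b,c_i\rangle\big). \tag{15}$$

A push increases $\lceil2|e_i|/(Kh)\rceil$ by at most $3$. Every other step decreases it by one, unless it is already zero. So the steps that are pushes or have $e_i\ne0$ have total length at most $4\tau_1$.

Combining this with Step 2, we find that $x_i^-=z_i$ and $z_i$ is regular, except on steps of total length at most $4\tau_1+(S+1)\tau_2$. On each non-exceptional step, (13) shows that the summand in (15) differs from $\int_{t_i}^{t_{i+1}}\ell_p\,dt$ by $h\cdot o(1)$. Here $o(1)\to0$ uniformly as $K\to\infty$ and $h\to0$ with $B_2$ fixed. On each exceptional step the discrepancy is at most $2C_0h$. Since $B_1-\Lambda S=8C_0$, the terms in $\tau_1$ cancel, and
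$$V_v^{\pi_v}(x)\le J^\Delta\le I_p(\gamma)+2C_0(S+1)\tau_2+o(1).$$
By (14), a large $B_2$ makes the middle term at most $\delta/2$. Then choose $K$ large and $h$ small. ∎

**Proof of Theorem 3.** Fix $\delta<\min\{1,\varepsilon/5\}$ and an integer $S\ge\max\{1,F\}$. Put
$$A=\sup_x|V(0,x)-\sigma(x)|+\mathcal D+1.$$
We use a game from Lemma 3, so part (a) holds. Once this game and $X$ are fixed, (K2) gives, on fine partitions,
$$V_u^{\pi_u}\ge V(0,\cdot)-\delta,\qquad V_v^{\pi_v}\le V(0,\cdot)+\delta\qquad\text{on }X. \tag{16}$$
For part (b) we may assume $E\le\mathcal D$ on $X$. Then (16) implies $V_u^{\pi_u}\le\sigma+A$ and $V_v^{\pi_v}\ge\sigma-A$ on $X$.

*The convex case.* Choose $q$ with $g(q)-g^{**}(q)\ge\mathcal D-\delta$, and choose $\psi$ and $z$ as in (10). Let $X=z+\mathbb B_{FT}$, and let $p$ be the field from Lemma 3. Lemma 2 on $[0,T]$ gives a path starting at some $y\in X$ with
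$$I_p(\gamma)\le\langle q,y\rangle-g(q)+2\delta .$$
Hence $V_v^{\pi_v}(y)\le\langle q,y\rangle-g(q)+3\delta$. By (11) and (16), $V_u^{\pi_u}(y)\ge\langle q,y\rangle-g^{**}(q)-\delta$. Thus $E(y)\ge\mathcal D-5\delta$.

*EscapeFromZero.* Apply Lemma 3 with the agents exchanged. Together with (12), it gives
$$V_u^{\pi_u}(0)\ge\sup_{\Gamma_S(0)}I_p-\delta\ge-\delta.$$
By (16), $V_v^{\pi_v}(0)\le-1/2+\delta$. Thus $E(0)\ge1/2-2\delta$.

Finally, part (c) follows by applying Lemma 1 in $G'$ to the fields constructed for the upper bounds in Appendix C. ∎
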